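\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\bone}{{\boldsymbol{1}}}

\title{The Exact Minimax Regret Against the Permutation Invariant Oracle in Global Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In testing that $n$ normal means are all zero, the greatest power available to a permutation invariant test at $\btheta$ is that of an oracle who knows $\btheta$ up to rearrangement. We determine how close one level $\alpha$ test can come to this bound at all $\btheta\in\RR^n$ at once. If $n\to\infty$ or $\alpha\to0$, at any relative rate, the smallest possible worst-case loss of power is
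$$
\min\Bigg\{1-\alpha,\ \ 2\Phi\Bigg(\frac1{12\pi}\sqrt{\frac{\log n\,(\log\log n)^3}{\log(1/\alpha)}}\Bigg)-1\Bigg\}+o(1).
$$
Thus, for $\alpha\le1/2$, the bound is uniformly attainable if and only if $\log(1/\alpha)\gg\log n\,(\log\log n)^3$. As $\alpha\to0$ the minimum is achieved by an empirical Bayes test. No sparsity, boundedness or other condition is placed on $\btheta$. The same formula holds for testing that the means are equal, including with positively equicorrelated errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A lower bound on the risk that is computed separately at each parameter value is a realistic target only if some procedure, chosen without knowledge of the parameter, comes near it everywhere. Suppose that a problem with parameter $\btheta=(\theta_1,\dots,\theta_n)$ is unchanged by relabeling the coordinates, so that it is natural to use a permutation invariant (PI) rule. In a framework that covers testing and selective inference, \citet{W21} showed that the least risk of such a rule at $\btheta$ belongs to the Bayes rule for a uniformly random rearrangement of $\btheta$. Call this the {\em oracle PI rule} $\delta^*_{PI}$. How realistic a target it sets is measured by the minimax regret
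\begin{equation}\label{eq:regret-general}
\inf_\delta\,\sup_{\btheta}\,\{R(\btheta,\delta)-R(\btheta,\delta^*_{PI})\}.
\end{equation}

When the loss is an average over the coordinates, this is the subject of the compound decision theory of \citet{R51}. Under suitable restrictions on $\btheta$, empirical Bayes (EB) rules drive the regret to zero \citep{HR55,GR09,JZ09,LH25}. \citet{W21} leaves open whether, and when, the same is true of PI problems that are not compound. We answer this question for the first of his examples, the test of a global null, by finding the limit of \eqref{eq:regret-general} in the normal model.

\subsection{Global null testing}

Let $Y_i\sim\calN(\theta_i,1)$, $i=1,\dots,n$, be independent, with $n\ge3$, and consider $H_0:\btheta=\bzero$. A test is a measurable function $\delta:\RR^n\to[0,1]$. It has level $\alpha$ if $\EE_\bzero\delta\le\alpha$, and it is PI if it is symmetric in its arguments. The tests of Fisher, Stouffer and Tippett, the $\chi^2$ test and higher criticism are all PI. The power of a PI test is $\EE_\btheta\delta=\EE_\bzero[\delta\Lambda_\btheta]$, where
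$$
\Lambda_\btheta(\by)=\frac1{n!}\sum_{\tau\in S_n}\exp\big(\langle\btheta_\tau,\by\rangle-\|\btheta\|^2/2\big),
\qquad \btheta_\tau=(\theta_{\tau(1)},\dots,\theta_{\tau(n)}).
$$
The oracle PI test therefore rejects for large $\Lambda_\btheta$. Write $\beta^*(\btheta,\alpha)$ for its power at level $\alpha$. The risk being the probability of a type II error, \eqref{eq:regret-general} becomes
\begin{equation}\label{eq:regret}
\Delta_n(\alpha)=\inf_{\delta:\ \EE_\bzero\delta\le\alpha}\ \sup_{\btheta\in\RR^n}\ \{\beta^*(\btheta,\alpha)-\EE_\btheta\delta\}.
\end{equation}
In classical terms this is the maximal shortcoming of a most stringent test, relative to the envelope of all symmetric tests.

It has long been known that no way of combining independent tests is best against all alternatives \citep{B54}. With $n$ fixed and $\alpha\to0$ the difficulty fades. Fisher's method is optimal in the sense of Bahadur \citep{LF73}, and the shortcoming of likelihood ratio tests tends to zero \citep{O69,K78}. These arguments rely on the dimension being fixed.

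With $n\to\infty$, the main results concern the detection of sparse mixtures. \citet{I97} found the detection boundary, and adaptive tests reach it for wide families of mixtures \citep{I01,DJ04,CW14,JZ16}. This theory identifies when the error probabilities can tend to zero. The supremum in \eqref{eq:regret}, however, is decided on the boundary itself, and by alternatives that may use many different signal sizes at once. At a fixed level, adapting even to one unknown signal size has a cost \citep{I01}. The reason, seen by \citet{H85} and \citet{BC93}, is that the scores for different signal sizes behave like a stationary Gaussian process on an interval of growing length. For the quite different behavior of mixture likelihood ratios when the means are confined to a fixed bounded set, see \citet{ZV26}. We know of no earlier result that locates the transition between the fixed-$n$ and fixed-$\alpha$ regimes, or that evaluates \eqref{eq:regret} there.

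\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, is that as $n/\alpha\to\infty$,
\begin{equation}\label{eq:main}
\Delta_n(\alpha)=\min\Big\{1-\alpha,\ 2\Phi\Big(\frac{\sqrt\kappa}{12\pi}\Big)-1\Big\}+o(1),
\qquad
\kappa=\frac{\log n\,(\log\log n)^3}{\log(1/\alpha)}.
\end{equation}
If $\kappa\to0$, there is a test that is asymptotically uniformly most powerful among symmetric tests, over all of $\RR^n$. If $\kappa\to\infty$, then for every test there is an alternative at which its power is at most $\alpha+o(1)$ while that of some symmetric test tends to one. Every polynomial level $\alpha=n^{-a}$ falls on the second side, and every level $\alpha=\exp\{-(\log n)^{1+\varepsilon}\}$ on the first.

Behind \eqref{eq:main} is a statement about levels. Throughout the paper,
\begin{equation}\label{eq:notation}
L=\log(1/\alpha),\qquad \lambda=\log L,\qquad b=\sqrt{2\log n},\qquad
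H(\ell,L)=\frac{\sqrt2}{3\pi}\,\ell\,\log^{3/2}(L/\ell).
\end{equation}
For $b^{1+\varepsilon}\le L\le b^{3-\varepsilon}$, Theorems \ref{thm:upper} and \ref{thm:lower} show that not knowing $\btheta$ costs the same as a Bonferroni correction for $\exp\{(1+o(1))H(b,L)\}$ tests. An EB test of level $\alpha$ matches, at every $\btheta$, an oracle whose level has been divided by this number, and no test can do so with a smaller constant in the exponent.

The upper bound has three ingredients: a sharp inequality for the power that the oracle loses when its level is lowered, a comparison of $\Lambda_\btheta$ with an i.i.d.\ likelihood ratio that holds for unbounded $\btheta$, and the metric entropy, with its leading constant, of the normal mixtures near $\calN(0,1)$. The lower bound is a packing argument in which the same constant arises from the prediction error of a stationary Gaussian sequence.

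\subsection{Organization}

Section \ref{sec:oracle} proves two finite-sample properties of the oracle. The EB test is constructed in Section \ref{sec:eb}, and the lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:regret} combines them to give \eqref{eq:main} and rates of convergence. Section \ref{sec:nuisance} treats the hypothesis of equal means and one-sided alternatives, and Section \ref{sec:discussion} is a discussion. Three lemmas are proved in the Appendix.

\section{Two properties of the oracle PI test}\label{sec:oracle}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Since $dz_\alpha/dL=\alpha/\phi(z_\alpha)\sim(2L)^{-1/2}$,
\begin{equation}\label{eq:mills}
z_{\alpha e^{-H}}-z_\alpha=(1+o(1))\,H/\sqrt{2L}\qquad\text{if } L\to\infty\text{ and }0\le H=o(L).
\end{equation}
We write $f_G=\int\phi(\cdot-\mu)\,G(d\mu)$ for a normal mixture, $f_\btheta=n^{-1}\sum_i\phi(\cdot-\theta_i)$, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The law with density $\Lambda_\btheta$ with respect to $\PP_\bzero$ is $\bar\PP_\btheta$. A symmetric statistic has the same distribution under $\bar\PP_\btheta$ as under $\PP_\btheta$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

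The first lemma says that lowering the level costs the oracle no more than it can cost a test of a single normal mean. We use the inequality of \citet{E83}: if $\gamma_n$ is the standard Gaussian measure, then $\Phi^{-1}\circ\gamma_n$ is concave under Minkowski combinations of convex sets. Applying it to a log-convex likelihood ratio is an idea of \citet{GMRS17}, who credit it also to R.~van Handel.

\begin{lemma}\label{lem:level}
For all $n$, $\btheta$ and $0<\alpha'<\alpha<1$,
$$
\beta^*(\btheta,\alpha)-\beta^*(\btheta,\alpha')\le2\Phi\big((z_{\alpha'}-z_\alpha)/2\big)-1.
$$
\end{lemma}

\begin{proof}
The function $\log\Lambda_\btheta$ is convex, so $x\mapsto\Phi^{-1}(\PP_\bzero(\log\Lambda_\btheta\le x))$ is concave. Hence $Q(z)$, the null quantile of $\log\Lambda_\btheta$ of order $\Phi(z)$, is convex in $z$. We have $\int e^Q\phi=1$, and by the Neyman--Pearson lemma the left side of the claim is $p=\int_Ie^Q\phi$, where $I=[z_\alpha,z_{\alpha'}]$. Let $Q_1$ be the affine function that agrees with $Q$ at the ends of $I$. Then $Q\le Q_1$ on $I$ and $Q\ge Q_1$ off $I$, so
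$$
\frac p{1-p}\le\frac{\int_Ie^{Q_1}\phi}{\int_{I^c}e^{Q_1}\phi}.
$$
Thus $p$ is at most the probability of $I$ under the density proportional to $e^{Q_1}\phi$, which is normal with unit variance.
\end{proof}

The second lemma compares the permutation prior with the i.i.d.\ prior having the same marginals. Put
$$
A_{ij}=\frac1n\int\frac{\phi(y-\theta_i)\phi(y-\theta_j)}{f_\btheta(y)}\,dy,\qquad a_i=A_{ii}-\frac1n\in[0,1).
$$
The matrix $A$ is positive semidefinite and doubly stochastic. \citet{HNW24} observed that
\begin{equation}\label{eq:per}
1+\chi^2(\bar\PP_\btheta\,\|\,f_\btheta^{\otimes n})=\frac{n^n}{n!}\operatorname{per}A,
\end{equation}
as one sees by expanding the square. They used complex normal variables to bound the permanent through the eigenvalues of $A$, and \citet{LH25} sharpened the resulting estimates. Our proof adds diagonal weights to their argument, so that only the diagonal of $A$ appears and no spectral gap is needed.

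\begin{lemma}\label{lem:chi}
For every $\btheta$, $\ \log\{1+\chi^2(\bar\PP_\btheta\,\|\,f_\btheta^{\otimes n})\}\le\sum_ia_i\log(6/a_i)$.
\end{lemma}

\begin{proof}
By Wick's formula, $\operatorname{per}A=\EE\prod_i|\zeta_i|^2$ for a circular complex normal vector $\zeta$ with covariance $A$. Let $t_i=1/(1+a_i)$ and $D=\operatorname{diag}(t_i)$, and let $1\ge\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of $D^{1/2}AD^{1/2}$. Then $\sum_it_i|\zeta_i|^2$ is distributed as a sum of independent exponential variables with means $\nu_j$. By the AM--GM inequality,
$$
\frac{n^n}{n!}\Big(\prod_it_i\Big)\operatorname{per}A\le\frac1{n!}\EE\Big(\sum_it_i|\zeta_i|^2\Big)^n
=\sum_{k_1+\dots+k_n=n}\prod_j\nu_j^{k_j}\le\prod_{j\ge2}\frac1{1-\nu_j}.
$$
The matrix $A_0=A-\bone\bone^\top/n$ satisfies $0\preceq A_0\preceq I$ and has diagonal $(a_i)$. Interlacing of eigenvalues gives $\prod_{j\ge2}(1-\nu_j)\ge\det(I-DA_0)$.

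Any symmetric matrix with spectrum in $[0,1]$ is the kernel of a determinantal process \citep{HKPV06}. That is, there is a random set $\mathcal X\subseteq\{1,\dots,n\}$ such that $\PP(S\subseteq\mathcal X)$ is the principal minor of $A_0$ indexed by $S$. Expanding the determinant and using Jensen's inequality,
$$
\det(I-DA_0)=\EE\prod_{i\in\mathcal X}(1-t_i)\ge\prod_{i:\,a_i>0}(1-t_i)^{a_i}.
$$
So the logarithm of \eqref{eq:per} is at most $\sum_i\{\log(1+a_i)+a_i\log(1+1/a_i)\}\le\sum_ia_i\log(2e/a_i)$.
\end{proof}

We shall use Lemma \ref{lem:chi} together with the following consequence of $\log x\le\sqrt x$:
\begin{equation}\label{eq:ent}
a\log(6/a)\le a\log(6/\epsilon)+\sqrt{a\epsilon},\qquad \epsilon>0.
\end{equation}

\section{An empirical Bayes test}\label{sec:eb}

Our test treats the $\theta_i$ as if they were drawn independently from an unknown distribution $G$, and averages the marginal likelihood over a countable list of candidates for $G$:
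\begin{equation}\label{eq:W}
W(\by)=\sum_kw_k\prod_{i=1}^n\frac{f_{G_k}(y_i)}{\phi(y_i)},\qquad w_k\ge0,\quad\sum_kw_k=1.
\end{equation}
Since $\EE_\bzero W=1$, rejecting when $W\ge1/\alpha$ gives a PI test of level $\alpha$.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,L_0$, and for each $n$ a statistic \eqref{eq:W} not depending on $\alpha$, with the following property. If $L\ge\max(L_0,b\lambda^2)$, then for every $\btheta\in\RR^n$,
$$
\PP_\btheta(W\ge1/\alpha)\ \ge\ \beta^*(\btheta,\alpha e^{-H^+})-C/L,
$$
where $H^+=H(b,L)+C(b\lambda+r\lambda^2)$ and $r=\min\{(L/b)^{1/2},L^{1/3}\}$.
\end{theorem}

For the rest of this section $L\ge\max(L_0,b\lambda^2)$ with $L_0$ large. In particular $b>1$ and $r\ge\lambda$. The alternatives that require work are those in
$$
\Theta_L=\Big\{\btheta:\ nh^2(f_\btheta,\phi)\le8L,\quad\sum_i\big(\theta_i^2-(b+1)^2\big)_+\le8L\Big\}.
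$$
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:perm}
For $\btheta\in\Theta_L$, $\ \log\{1+\chi^2(\bar\PP_\btheta\,\|\,f_\btheta^{\otimes n})\}\le C(b+r)\lambda$.
\end{lemma}

\begin{lemma}\label{lem:cover}
The set $\Theta_L$ can be partitioned into at most $\exp\{H(b,L)+C(b\lambda+r\lambda^2)\}$ cells so that $nh^2(f_\btheta,f_{\btheta'})\le C(b+r)$ whenever $\btheta$ and $\btheta'$ share a cell.
\end{lemma}

Both lemmas depend on $f_\btheta$ being near $\phi$. Over all vectors with entries of order $b$, the quantity in Lemma \ref{lem:perm} can be of order $\log n$ \citep[Corollary 1.8]{LH25}. The usual entropy bounds for normal mixtures \citep{GV01,Z09} give order $\log^2n$ in Lemma \ref{lem:cover}. At the transition in \eqref{eq:main}, either would swamp $H(b,L)$, which is $(\log n)^{1/2+o(1)}$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Rounding $L$ up to an integer affects only the constants, so we take $L$ to be an integer with $\alpha\ge e^{-L}$.

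{\em The statistic.} Let $G_L$ be uniform on $[-2L,2L]$, and note that $f_{G_L}\ge1/(10L)$ on that interval. Choose one $\btheta'$ from each cell of Lemma \ref{lem:cover} and form the normal mixture
$$
q=(1-1/n)f_{\btheta'}+f_{G_L}/n.
$$
Let $W_L$ be the average over the cells of $\prod_iq(y_i)/\phi(y_i)$. For positive integers $L$ that violate the condition of the theorem let $W_L=1$. Set $W=\sum_{L\ge1}W_L/\{L(L+1)\}$.

{\em Alternatives in $\Theta_L$.} Let $f=f_\btheta$, and let $q$ come from the cell of $\btheta$, so that $nh^2(f,q)\le C(b+r)$. We have $f/q\le L^7$ on $[-2L,2L]$. If $n<L^5$ this follows from $q\ge1/(10Ln)$. If $n\ge L^5$ it follows from Lemma \ref{lem:local} in the Appendix, which gives $f\le C(\phi+L^2/n)$ on $[-2L,2L]$ and $q\ge\phi/3$ on $[-b,b]$, and from $\phi\le1/n$ off $[-b,b]$.

Put $\psi(x)=\min(x,L^7)^{1/\lambda}$. Then
$$
x\{\psi(x)-1\}-(x-1)/\lambda\le C(\sqrt x-1)^2,\qquad x\ge0,
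$$
because the left side is at most $(x-1)^2/\lambda$ for $x\le4$, and at most $e^7x$ for $x>4$. Taking $x=f/q$ and integrating against $q$ gives $\int f\psi(f/q)\le1+Ch^2(f,q)$. Also, by the AM--GM inequality,
\begin{equation}\label{eq:amgm}
\EE_\btheta\prod_ig(Y_i)\le\Big(\int gf_\btheta\Big)^n\qquad\text{for any }g\ge0.
\end{equation}
Hence $\EE_\btheta\prod_i\psi(f(Y_i)/q(Y_i))\le e^{C(b+r)}$. On $\Theta_L$ we have $\max_i|\theta_i|\le L$, so all $Y_i$ lie in $[-2L,2L]$ except with probability at most $ne^{-L^2/2}\le1/L$. By Markov's inequality, with probability at least $1-2/L$,
$$
\sum_i\log\{f(Y_i)/q(Y_i)\}\le C(b+r)\lambda+\lambda^2.
$$
The symmetric statistic $\Lambda_\btheta(\bY)\prod_i\phi(Y_i)/f(Y_i)$ has mean $1+\chi^2(\bar\PP_\btheta\|f^{\otimes n})$ under $\PP_\btheta$. By Lemma \ref{lem:perm} its logarithm is at most $C(b+r)\lambda$ with probability at least $1-1/L$. Accounting for the weight of $q$ in $W$, we obtain
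$$
\PP_\btheta\big(W\ge e^{-H'}\Lambda_\btheta\big)\ge1-3/L,\qquad H'=H(b,L)+C(b\lambda+r\lambda^2).
$$
For any $t>0$ and any $\alpha'$, $\beta^*(\btheta,\alpha')\le\PP_\btheta(\Lambda_\btheta\ge t)+t\alpha'$. With $t=e^{H'}/\alpha$ and $H^+=H'+\lambda$ this yields
\begin{equation}\label{eq:inside}
\PP_\btheta(W\ge1/\alpha)\ge\beta^*(\btheta,\alpha e^{-H^+})-4/L,\qquad\btheta\in\Theta_L.
\end{equation}

{\em Alternatives outside $\Theta_L$.} Since $H^+\le L$, we have $\alpha e^{-H^+}\ge e^{-2L}$. We first show that $\beta^*(\btheta,e^{-2L})\ge1-1/L$ whenever one of the two constraints defining $\Theta_L$ holds with equality.

If the first does, reject when $\prod_if_\btheta(Y_i)/\phi(Y_i)\ge e^{2L}$. This PI test has level $e^{-2L}$. By \eqref{eq:amgm} with $g=(\phi/f_\btheta)^{1/2}$, its type II error is at most $e^L\{1-h^2(f_\btheta,\phi)/2\}^n\le e^{-3L}$.

If the second does, let $\boldsymbol\xi$ keep the $k$ entries of $\btheta$ with $|\theta_i|>b+1$ and be zero elsewhere, and reject when $\Lambda_{\boldsymbol\xi}\ge e^{2L}$. Put $S=\|\boldsymbol\xi\|^2-kb^2$, so that $S\ge8L$ and $\|\boldsymbol\xi\|^2\le2bS$. A fraction at least $n^{-k}=e^{-kb^2/2}$ of the permutations fix $\boldsymbol\xi$. So under $\PP_\btheta$, $\log\Lambda_{\boldsymbol\xi}$ is bounded below by a $\calN(S/2,\|\boldsymbol\xi\|^2)$ variable, and the type II error is at most $e^{-S/(64b)}\le e^{-\lambda^2/8}\le1/L$.

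Now let $\btheta\notin\Theta_L$. By continuity there is $t_0\in(0,1)$ such that $t_0\btheta\in\Theta_L$ with equality in one constraint. Put $p(t)=\PP_{t\btheta}(W<1/\alpha)$. By \eqref{eq:inside}, $p(t_0)\le5/L$. The function $W$ is convex, and a convolution of log-concave functions is log-concave \citep{P73}, so $p$ is log-concave. Thus $p(t_0)\ge\min\{p(0),p(1)\}$. As $p(0)\ge1-\alpha>5/L$, we conclude that $p(1)\le5/L$.
\end{proof}

\section{A lower bound for all tests}\label{sec:lower}

We now show that the term $H(b,L)$ in Theorem \ref{thm:upper} cannot be reduced. The principal case of the next theorem is $\ell=b$. Since $z_\alpha\sim\sqrt{2L}$, the parameter $x$ lets us place the alternative at any prescribed value of the oracle's power.

\begin{theorem}\label{thm:lower}
Consider a sequence of triples $(n,\alpha,\ell)$ with $\ell\to\infty$, $\ell\le b$, $L/\ell\to\infty$ and $L\le b^3$. There is $H^-=(1-o(1))H(\ell,L)$ such that, for every level $\alpha$ test $\delta$ and every $x\in[\sqrt L,\sqrt{3L}]$, some $\btheta$ satisfies
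$$
\sup_{\alpha'}|\beta^*(\btheta,\alpha')-\Phi(x-z_{\alpha'})|=O(1/L),\qquad
\EE_\btheta\delta\le\beta^*(\btheta,\alpha e^{-H^-})+O(1/L).
$$
\end{theorem}

The alternatives are sparse vectors with many different signal sizes. Let $w=\log b$, and take $d\le b^2$ distinct points $\mu_k$ with $w\le|\mu_k|\le b/2-w$. Put
$$
K_{kl}=e^{-(\mu_k-\mu_l)^2/2},\qquad\|\bc\|_K^2=\bc^\top K\bc.
$$
For $\bc\in[0,\infty)^d$ with $\|\bc\|_K\le b^2$, let $g_\bc$ be the normal mixture with mass $p_k=c_ke^{-\mu_k^2/2}/\sqrt n$ at each $\mu_k$ and the remaining mass at $0$. Let $\btheta(\bc)$ have $\lfloor np_k\rfloor$ entries equal to $\mu_k$, for each $k$, and all other entries zero. Call a quantity {\em negligible} if, as $n\to\infty$, it is $O(b^{-j})$ for every $j$, uniformly in all these choices. The following lemma, proved in the Appendix, says that these alternatives form a Gaussian shift experiment to high accuracy.

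\begin{lemma}\label{lem:lan}
Up to negligible errors:
\begin{enumerate}[label=(\roman*)]
\item $nh^2(g_\bc,g_{\bc'})$ equals $\|\bc-\bc'\|_K^2/4$;
\item every PI test has the same power at $\btheta(\bc)$ as under $g_\bc^{\otimes n}$;
\item if $\|\bc\|_K\ge1$, then $\beta^*(\btheta(\bc),\alpha')$ equals $\Phi(\|\bc\|_K-z_{\alpha'})$, uniformly in $\alpha'\in(0,1)$.
\end{enumerate}
\end{lemma}

The last step of the proof below, in which the level is shared among disjoint decoding regions, is familiar from converses in channel coding \citep[e.g.][]{PPV10}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\delta$ is PI. Indeed, averaging $\delta$ over permutations preserves its level, and the power of $\delta$ at some rearrangement of $\btheta$ is at most that of the averaged test at $\btheta$.

Let $\gamma=\log(L/\ell)$ and $s=\pi/\sqrt{2\gamma}$. The permitted range contains $(1-o(1))b/s$ points of $s\mathbb Z$, and we take $d\sim\ell/s$ of them as the $\mu_k$. By Poisson summation, the stationary Gaussian sequence with covariances $e^{-s^2k^2/2}$ has spectral density
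$$
\sigma(\omega)=\frac{\sqrt{2\pi}}s\sum_{j\in\mathbb Z}e^{-(\omega+2\pi j)^2/(2s^2)}\ge e^{-\omega^2/(2s^2)}
$$
with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. By Kolmogorov's formula \citep[Section 5.8]{BD91}, the variance of one term given its whole past is
$$
\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log\sigma\Big\}\ge e^{-\pi^2/(6s^2)}=e^{-\gamma/3}.
$$
Now $\det K$ is a product of $d$ conditional variances, each given only part of the past. Hence $\det K\ge e^{-d\gamma/3}$.

Consider the set $\mathcal C=\{\bc\ge0:\|\bc\|_K\le x\}$. It contains the cube $[0,a]^d$, where
$$
a^2=\frac{x^2}{\bone^\top K\bone}\ge\frac{Ls}{Cd}\ge\frac{e^\gamma}{C\gamma}.
$$
In the Euclidean structure given by $\|\cdot\|_K$, its volume is therefore at least $a^d(\det K)^{1/2}\ge\exp(d\gamma/3-Cd\log\gamma)$. Let $\eta^2=20d\gamma$, and take a maximal $\eta$-separated subset of $\{\bc\ge0:\|\bc\|_K=x\}$. Then $\mathcal C$ is covered by balls of radius $2\eta$ centered on the segments joining these points to the origin, with at most $L$ balls per segment. Each ball has volume at most $(C\gamma)^{d/2}$. So there are $\eta$-separated points $\bc_1,\dots,\bc_N$ of norm $x$, where $N=\lceil e^{H^-}\rceil$ and
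$$
H^-=d\gamma/3-Cd\log\gamma-\log L=(1-o(1))\frac{\sqrt2}{3\pi}\,\ell\gamma^{3/2}.
$$
Here we used $\log L=\gamma+\log\ell=o(d\gamma)$.

Let $B_j$ be the set on which $g_{\bc_j}^{\otimes n}$ strictly exceeds the other $N-1$ densities. These sets are symmetric and disjoint. By Lemma \ref{lem:lan}(i), the probability of the complement of $B_j$ under $g_{\bc_j}^{\otimes n}$ is at most
$$
\sum_{k\ne j}\{1-h^2(g_{\bc_j},g_{\bc_k})/2\}^n\le Ne^{-\eta^2/10}\le e^{-d\gamma}\le1/L.
$$
For some $j$, the PI test $\delta1_{B_j}$ has level $\alpha/N$. For $\btheta=\btheta(\bc_j)$, Lemma \ref{lem:lan}(ii) gives
$$
\EE_\btheta\delta\le\EE_\btheta[\delta1_{B_j}]+O(1/L)\le\beta^*(\btheta,\alpha/N)+O(1/L).
$$
The remaining assertion is Lemma \ref{lem:lan}(iii).
\end{proof}

\section{The minimax regret}\label{sec:regret}

\begin{theorem}\label{thm:main}
Let $\kappa=\log n\,(\log\log n)^3/\log(1/\alpha)$. Along any sequence with $n\ge3$, $0<\alpha<1$ and $n/\alpha\to\infty$,
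$$
\Delta_n(\alpha)=\min\Big\{1-\alpha,\ 2\Phi\Big(\frac{\sqrt\kappa}{12\pi}\Big)-1\Big\}+o(1).
$$
If $\alpha\to0$, the worst-case regret of the test of Theorem \ref{thm:upper} is $\Delta_n(\alpha)+o(1)$.
\end{theorem}

\begin{proof}
Write $\Gamma(H)=2\Phi\{(z_{\alpha e^{-H}}-z_\alpha)/2\}-1$. When Theorem \ref{thm:upper} applies, it shows with Lemma \ref{lem:level} that the regret of the EB test is at most $\Gamma(H^+)+C/L$. When Theorem \ref{thm:lower} applies, $H^-=o(L)$, so we may take $x$ midway between $z_\alpha$ and $z_{\alpha e^{-H^-}}$. Under the respective conditions, then,
\begin{equation}\label{eq:sandwich}
\Gamma(H^-)-O(1/L)\le\Delta_n(\alpha)\le\Gamma(H^+)+O(1/L).
\end{equation}
By passing to subsequences it suffices to treat four cases.

{\em Case 1: $\kappa\to0$.} Then $L\to\infty$, and $b^2\lambda^3/L\to0$ because $L/\log^3L$ is eventually increasing in $L$. So Theorem \ref{thm:upper} applies with $H^+=o(\sqrt L)$, and $\Gamma(H^+)\to0$ by \eqref{eq:mills}.

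{\em Case 2: $\kappa$ has a finite positive limit.} Then $n\to\infty$, $L=b^{2+o(1)}$ and $\log(L/b)\sim\frac12\log\log n$. Both theorems apply, with $\ell=b$, and
$$
H^\pm\sim H(b,L)\sim\frac{\sqrt2}{3\pi}\sqrt{2\log n}\,\Big(\frac{\log\log n}2\Big)^{3/2}=\frac{\sqrt\kappa}{6\pi}\sqrt{2L}.
$$
By \eqref{eq:mills}, both ends of \eqref{eq:sandwich} are $2\Phi(\sqrt\kappa/(12\pi))-1+o(1)$.

{\em Case 3: $\kappa\to\infty$ and $L\to\infty$.} Eventually $L\le b^3$. Apply Theorem \ref{thm:lower} with $\ell=\min(b,L^{2/3})$. Then $H^-/\sqrt L\ge c\min(\sqrt\kappa,L^{1/6})\to\infty$, so $\Delta_n(\alpha)\to1$. No test has regret above one.

{\em Case 4: $L$ is bounded.} Then $n\to\infty$ and $\kappa\to\infty$. The constant test shows that $\Delta_n(\alpha)\le1-\alpha$. For the reverse inequality we use the standard second moment argument. Fix $x\ge1$ and $d$, take $\mu_k=kw$ for $k\le d$, and let $\bc_k$ be $x$ times the $k$th unit vector. Direct integration gives $\int g_{\bc_k}g_{\bc_l}/\phi\le1+x^2K_{kl}/n$. So the $\chi^2$ divergence of $d^{-1}\sum_kg_{\bc_k}^{\otimes n}$ from the null is at most $e^{x^2}/d+o(1)$. By Lemma \ref{lem:lan}, every PI test of level $\alpha$ has regret at least
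$$
\Phi(x-z_\alpha)-\alpha-(e^{x^2}/d)^{1/2}-o(1)
$$
at some $\btheta(\bc_k)$. Averaging over permutations extends this bound on the worst-case regret to all tests. Let $d\to\infty$ and then $x\to\infty$.
\end{proof}

Where the bound is attainable we can also say how fast the regret vanishes. Its behavior changes again near $L=(\log n)^{3/2}$, beyond which a few very large means already force the full rate, up to logarithms.

\begin{proposition}\label{prop:rates}
Let $L\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\to0$ and $L\le b^{3-\varepsilon}$ for a fixed $\varepsilon>0$, then $\Delta_n(\alpha)\sim H(b,L)/\sqrt{4\pi L}$.
\item If $b^3\le L\le n^3$, then eventually $cL^{-1/6}\lambda^{-1/3}\le\Delta_n(\alpha)\le CL^{-1/6}\lambda^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) and the upper bound in (ii) follow from \eqref{eq:sandwich} and \eqref{eq:mills}.

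For the lower bound in (ii), let $m=\lfloor c_0(L/\lambda)^{1/3}\rfloor$ with $c_0$ small, $u=3\sqrt\lambda$ and $N=n!/(n-m)!$. For each $e\in\{0,1\}^{m-1}$ set $\theta_i=2b+2u(2i+e_i)$ for $i<m$ and $\theta_i=0$ for $i>m$. Then $\sum_{i<m}\theta_i^2\le L/4$, so we can choose $\theta_m\ge\sqrt L$ to make $\|\btheta\|=z_{\alpha/N}$. The PI test that rejects when $\max_\tau\langle\btheta_\tau,\bY\rangle\ge\|\btheta\|^2$ has level $\alpha$, whence $\beta^*(\btheta,\alpha)\ge1/2$.

These vectors have $2^{m-1}N$ rearrangements in all. Surround each by an open box with half-width $u$ in its nonzero coordinates and $b+u$ in the others. The boxes are disjoint, and each has probability at least $1-L^{-4}$ under its center. The restriction of a level $\alpha$ test to one of the boxes has level $\alpha'=2^{1-m}\alpha/N$. By the Neyman--Pearson lemma, the power of the test at the center of that box is at most $\Phi(z_{\alpha/N}-z_{\alpha'})+L^{-4}$. Since $\log(1/\alpha')\le2L$, this is at most $1/2-cm/\sqrt L$.
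\end{proof}

\section{A nuisance mean and one-sided alternatives}\label{sec:nuisance}

\citet{W21} also considers the composite null that the means are equal, and PI models with dependent errors. In the next two corollaries the minimax regret is defined as in \eqref{eq:regret}, relative to the most powerful PI test of the problem at hand.

\begin{corollary}
Let $\bY\sim\calN_n(\btheta,I+\rho\bone\bone^\top)$ with $\rho\ge0$. The minimax regret for testing $H_0:\theta_1=\dots=\theta_n$ satisfies \eqref{eq:main}.
\end{corollary}

\begin{proof}
Let $\btheta^\circ=\btheta-\bar\theta\bone$, and let $Z$ be standard normal. We claim that the oracle's power is $\beta^*(\btheta^\circ,\alpha)$. It is at least this because $\Lambda_{\btheta^\circ}(\bY)$ is a function of $\bY-\bar Y\bone$, whose law involves neither $\bar\theta$ nor $\rho$. It is at most this because, for a PI test $\delta$ of level $\alpha$ in the new problem, $\by\mapsto\EE\,\delta(\by+(\bar\theta+\sqrt\rho Z)\bone)$ is one in the original problem, and its power at $\btheta^\circ$ is that of $\delta$ at $\btheta$.

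Given a test $\delta$ for the original problem, the test $\by\mapsto\EE\,\delta(\by-\bar y\bone+Z\bone/\sqrt n)$ has, at every $\btheta$, the power that $\delta$ has at $\btheta^\circ$. This gives the upper bound. Conversely, given a level $\alpha$ test $\delta$ for the new problem, $\by\mapsto\EE\,\delta(\by+\sqrt\rho Z\bone)$ is a level $\alpha$ test for the original one with the same power function. The lower bounds in Theorem \ref{thm:main} use only rearrangements of vectors $\btheta(\bc)$. For these $\|\btheta-\btheta^\circ\|=\sqrt n|\bar\theta|\le b^5e^{-w^2/2}\to0$, so $\beta^*(\btheta,\alpha)-\beta^*(\btheta^\circ,\alpha)\to0$.
\end{proof}

Restricting the alternatives to be nonnegative gives the classical problem of combining one-sided tests.

\begin{corollary}
If the supremum in \eqref{eq:regret} is taken over $[0,\infty)^n$, then \eqref{eq:main} holds with $24\pi$ in place of $12\pi$.
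\end{corollary}

\begin{proof}
Theorem \ref{thm:lower} holds with positive $\mu_k$ whenever $\ell\le b/2$. As noted at the end of its proof, Lemma \ref{lem:cover} holds for the nonnegative part of $\Theta_L$ with $H(b,L)/2$ in place of $H(b,L)$, and Theorem \ref{thm:upper} improves accordingly. Now repeat the proof of Theorem \ref{thm:main} with $b/2$ in place of $b$ in the choices of $\ell$. In Case 2, $H(b/2,L)\sim H(b,L)/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the global null in the normal model, whether the PI bound can be attained is decided by the single number $\kappa$. As in compound decision theory, nothing is lost asymptotically by acting as though the means were i.i.d.: for small $\alpha$ a mixture of i.i.d.\ models achieves the minimax regret, whether or not that regret vanishes. The proofs also show where the cost lies. At the transition, replacing the permutation prior by an i.i.d.\ prior costs $O(b\lambda)$ in log-likelihood, while learning the prior costs order $b\lambda^{3/2}$.

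Two limitations should be kept in mind. First, these two terms differ only by a factor of order $(\log\log n)^{1/2}$, so \eqref{eq:main} should not be used as a numerical approximation at moderate $n$. Second, the priors $G_k$ come from a covering argument, and we have not given an efficient way to list them. It would be useful to know whether the nonparametric likelihood ratio test of \citet{JZ16}, which can be computed by convex programming, has the same limiting regret. Other likelihoods are a further question. Lemma \ref{lem:chi} holds with the same proof for any family of densities, but Lemmas \ref{lem:level} and \ref{lem:cover} use normality in an essential way.

\appendix
\section{Proofs}

Until the proof of Lemma \ref{lem:lan}, we assume $L\ge\max(L_0,b\lambda^2)$ and $\btheta\in\Theta_L$. Write $f=f_\btheta$ and $m_j=n^{-1}\sum_i\theta_i^j$. The second constraint in $\Theta_L$ gives
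\begin{equation}\label{eq:far}
\max_i|\theta_i|\le L,\qquad\#\{i:|\theta_i|>b+1+r\}\le\frac{8L}{2br+r^2}\le8r.
\end{equation}
Let $f_1=n^{-1}\sum_{i:|\theta_i|>1}\phi(\cdot-\theta_i)$, and define
$$
v=\sqrt n\,(f-\phi)/\sqrt\phi,\qquad v_1=\sqrt n\,f_1/\sqrt\phi.
$$
With $\sqrt{\phi(z)}=(2\pi)^{-1/4}e^{-z^2/4}$, these are entire functions.

\begin{lemma}\label{lem:local}
We have $f\le C(\phi+L^2/n)$ on $[-2L,2L]$, and $n\int_{|y|>b}f\le CL$. If $n\ge L^5$, then also:
\begin{enumerate}[label=(\roman*)]
\item $|m_1|+m_2\le C\sqrt{L/n}$, and $f\ge\phi/2$ on $[-b,b]$;
\item there is a function $V\ge v_1$ on $\RR$ such that, for real $y$ and $t$,
$$
|v(y+it)|\le e^{t^2/4+|t|}V(y),\qquad\sup_{|y|\le b}V(y)\le CL^2,\qquad\int_{|y|\le b-\lambda}V^2\le CL.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-3L,3L]$ both $\log f$ and $\log\phi$ are $4L$-Lipschitz. If $|y|\le2L$ and $f(y)\ge4e^2\phi(y)$, it follows that $(\sqrt f-\sqrt\phi)^2\ge f(y)/(4e)$ on an interval of length $1/(4L)$. Then $f(y)\le CL^2/n$, which proves the first claim. The second follows from
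\begin{equation}\label{eq:split}
f\le2\phi+2(\sqrt f-\sqrt\phi)^2
\end{equation}
and $n\int_{|y|>b}\phi\le1$. Now let $n\ge L^5$.

(i) By \eqref{eq:split}, $\int_{|y|\le2L}y^4f\le C+CL^5/n\le C$. The integral over $|y|>2L$ is also at most $C$, since there $|y|\le2|y-\theta_i|$ for every $i$. For $j=1,2$, the Cauchy--Schwarz inequality now gives $|m_j|=|\int y^j(f-\phi)|\le Ch(f,\phi)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
f(y)\ge\phi(y)\exp(m_1y-m_2/2),
\end{equation}
which is at least $\phi(y)/2$ for $|y|\le b$.

(ii) For $|\mu|\le1$ and complex $z$, comparing power series in $\mu$ gives $|e^{\mu z-\mu^2/2}-1-\mu z|\le\mu^2e^{|z|+1/2}$. Hence
$$
\Big|\frac{f(z)-f_1(z)}{\phi(z)}-1\Big|\le m_2e^{|z|+1/2}+(|m_1|+m_2)|z|+m_2\le C\sqrt{L/n}\,e^{|z|}.
$$
So $|(v-v_1)(y+it)|\le e^{t^2/4+|t|}V_0(y)$, where $V_0(y)=C\sqrt L\,e^{|y|-y^2/4}$. Also $|v_1(y+it)|\le e^{t^2/4}v_1(y)$, term by term. Take $V=V_0+v_1$.

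On the real line $v_1\le|v|+V_0$ and $v^2=n(\sqrt f-\sqrt\phi)^2(1+\sqrt{f/\phi})^2$. For $|y|\le b-\lambda$ we have $n\phi\ge ce^{\lambda^2/2}\ge L^2$, so $f/\phi\le C$, and the integral bound follows. For $|y|\le b$ we have $n\phi\ge c$, so $f/\phi\le CL^2$ and $\int_{-b}^bv_1^2\le CL^3$. Unless $v_1$ vanishes identically, $\log v_1$ is $CL$-Lipschitz on $[-b,b]$. Hence $v_1^2\le CL^4$ there.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perm}]
For any index set $I$, $\sum_{i\in I}A_{ii}\le\int\max_{i\in I}\phi(y-\theta_i)\,dy$. Apply this to $I=\{i:|\theta_i|\le b+1+r\}$, and use \eqref{eq:far} and $A_{ii}\le1$ for the other indices. This gives $\sum_ia_i\le C(b+r)$. By \eqref{eq:ent} with $\epsilon=L^{-10}$, any set of indices with $\sum\sqrt{a_i}\le L^5$ contributes at most $C(b+r)\lambda$ to the bound in Lemma \ref{lem:chi}. This settles the case $n<L^5$.

Let $n\ge L^5$ and $O=\{i:|\theta_i|>1\}$. We have $nA_{ij}=e^{\theta_i\theta_j}\Psi(\theta_i+\theta_j)$, where $\Psi=\phi*(\phi/f)$. Since $f/\phi$ is log-convex, $\Psi$ is log-concave. Therefore
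$$
A_{ij}\ge e^{-(\theta_i-\theta_j)^2/2}\sqrt{A_{ii}A_{jj}}.
$$
Split $[-L,L]$ into intervals of length at most one. The Cauchy--Schwarz inequality over these intervals and Lemma \ref{lem:local} give
$$
\Big(\sum_{i\in O}\sqrt{A_{ii}}\Big)^2\le CL\sum_{i,j\in O}A_{ij}=CLn\int\frac{f_1^2}f
\le CL\Big(2\int_{-b}^bv_1^2+n\int_{|y|>b}f\Big)\le CL^6.
$$
So the indices in $O$ contribute at most $C(b+r)\lambda$.

For $i\notin O$, \eqref{eq:jensen} gives $1+na_i\le\exp\{(\theta_i-m_1)^2+m_2/2\}$, so $na_i\le C(\theta_i^2+m_2)$. Thus $\sum_{i\notin O}a_i\le Cm_2\le Cn^{-2/5}$. By \eqref{eq:ent} with $\epsilon=n^{-4}$, these indices contribute at most $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
We split the line into a bounded number of regions, construct a partition controlling the contribution of each region to $nh^2$, and take the common refinement. Counting Taylor or Fourier coefficients of analytic functions is the method of \citet{KT59}.

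{\em Step 1: a crude bound.} Let $J$ be an open interval of length $|J|\le2L$. We claim that the functions analytic and bounded by $L^6$ on the rectangle $J\times(-1,1)$ can be divided into $\exp\{C(|J|+\lambda)\lambda^2\}$ classes, each of diameter at most one in both $L^1(J)$ and $L^2(J)$.

The points within $L^{-14}$ of the ends of $J$ contribute $O(1/L)$ to either norm. Cover the rest of $J$ by $C(|J|+\lambda)$ intervals, shrinking geometrically toward the ends, each being the middle half of a diameter of a disc inside the rectangle. After a disc is rescaled to radius one, the Taylor coefficients at its center are bounded by $L^6$. Specifying the first $C\lambda$ of them to within $L^{-3}$ determines the function on the interval to within $L^{-2}$. This takes $\exp(C\lambda^2)$ choices per interval, which proves the claim.

{\em Step 2: everything but the center.} Let $R=b+1+2r\le L$. For $x\ge0$ we have $1-\Phi(x+r)\le e^{-r^2/2}\{1-\Phi(x)\}$. By \eqref{eq:far} and Lemma \ref{lem:local},
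$$
n\int_{|y|>R}f\le8r+CLe^{-r^2/2}\le9r.
$$
So $\{|y|>R\}$ contributes at most $18r$ to $nh^2(f_\btheta,f_{\btheta'})$, with no partition needed.

Next, $|f(y+it)|\le e^{t^2/2}f(y)$ and $(\sqrt f-\sqrt g)^2\le|f-g|$. If $n<L^5$, then $b\le r$, and applying Step 1 to $nf$ on $(-R,R)$ completes the proof. Let $n\ge L^5$. By Lemma \ref{lem:local}, Step 1 applies to $nf$ on $(b,R)$ and on $(-R,-b)$, and uses $\exp(Cr\lambda^2)$ classes.

On $[-b,b]$ both $f_\btheta$ and $f_{\btheta'}$ are at least $\phi/2$. So $n(\sqrt{f_\btheta}-\sqrt{f_{\btheta'}})^2$ is at most the squared difference of the corresponding functions $v$, and it suffices to approximate $v$ in $L^2$. If $b\le4\lambda$, apply Step 1 to $v$ on $(-b,b)$, and we are done. Otherwise apply it on the two intervals where $b-3\lambda<|y|<b$. In either case we use $\exp(C\lambda^3)\le\exp(Cr\lambda^2)$ classes.

{\em Step 3: the center, $|y|\le b-3\lambda$.} Let $\chi$ be the indicator of $[-b+5\lambda/2,\,b-5\lambda/2]$ convolved with $\lfloor2\lambda\rfloor$ copies of the uniform density on $[-1/4,1/4]$. Then $\chi=1$ on the center, $\chi=0$ for $|y|>b-2\lambda$, and $|\chi^{(j)}|\le4^j$ almost everywhere for $j\le2\lambda$. Cauchy's formula on circles of radius $\varrho\le\lambda$, Minkowski's inequality and Lemma \ref{lem:local}(ii) give
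$$
\|v^{(j)}\|_{L^2(|y|\le b-2\lambda)}\le C\sqrt L\,j!\,\varrho^{-j}e^{\varrho^2/4+\varrho}.
$$
By Leibniz's rule, $\|(\chi v)^{(m)}\|_2\le C\sqrt L\,m!\,\varrho^{-m}e^{\varrho^2/4+5\varrho}$ for $1\le m\le2\lambda$. Choosing $\varrho=\sqrt{2m}$ and using Stirling's formula,
$$
\|(\chi v)^{(m)}\|_2^2\le Le^{C\sqrt\lambda}\Big(\frac m{2e}\Big)^m.
$$
Expand $\chi v$ in the real orthonormal trigonometric basis of $L^2[-b,b]$. Let $\hat v_k$ be the coefficients and $\omega_k\in\{0,\pi/b,2\pi/b,\dots\}$ the corresponding frequencies. By Parseval's identity, the last display and $\|\chi v\|_2^2\le CL$,
$$
\sum_{k:\,2\omega_k^2\ge m}\hat v_k^2\le Le^{C\sqrt\lambda}e^{-m}\le\frac b\lambda\,e^{M-m},\qquad m=0,1,\dots,M,
$$
for an integer $M=\log(L/b)+O(\sqrt\lambda)\le2\lambda$ that does not depend on $\btheta$.

Ignore the coefficients with $2\omega_k^2\ge M$. For $m<M$, let $d_m$ be the number of coefficients with $m\le2\omega_k^2<m+1$. They form a vector in a ball of radius $(b/\lambda)^{1/2}e^{(M-m)/2}$, which can be covered by $(3e^{(M-m)/2})^{d_m}$ balls of radius $(b/\lambda)^{1/2}$. The resulting classes have squared $L^2$ diameter at most $4(M+1)b/\lambda\le Cb$. Since $N_m=d_0+\dots+d_{m-1}\le1+b\sqrt{2m}/\pi$, the logarithm of their number is at most
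$$
\frac12\sum_{m=1}^MN_m+N_M\log3\le\frac{\sqrt2}{3\pi}\,bM^{3/2}+Cb\lambda\le H(b,L)+Cb\lambda.
$$
This proves the lemma.

Finally, suppose all $\theta_i\ge0$. Then $v_1(y)\le v_1(0)e^{-y^2/4}$ for $y\le0$, so $\int_{y<-\lambda}v^2\le1$. Step 3 is then needed only on $[-\lambda,b-3\lambda]$, with $\chi$ supported in $[-2\lambda,b-2\lambda]$. Expanding on this interval, which has length $b$ rather than $2b$, halves the leading term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lan}]
The entries of $K$ are positive, so $c_k\le\|\bc\|_K\le b^2$. Any fixed power of $b$ times $e^{-w^2/2}$ or $n^{-1/4}$ is negligible. Write $g_\bc=\phi(1+u_\bc)$, where $u_\bc(y)=\sum_kp_k(e^{\mu_ky-\mu_k^2/2}-1)$. Then
\begin{equation}\label{eq:gram}
n\int u_\bc u_{\bc'}\phi=\sum_{k,l}c_kc'_l\big(K_{kl}-e^{-(\mu_k^2+\mu_l^2)/2}\big),
\end{equation}
which differs negligibly from $\bc^\top K\bc'$. Let $J=\{y:|y|\le b+w^2/b\}$. Using $\sqrt n=e^{b^2/4}$ and $b/2-|\mu_k|\ge w$, we find
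\begin{gather*}
\sup_{y\in J}p_ke^{\mu_ky-\mu_k^2/2}\le c_ke^{-w^2/2},\qquad n\int_{J^c}\phi\le e^{-w^2},\qquad np_k\int_{J^c}\phi(y-\mu_k)\,dy\le c_ke^{-w^2},\\
np_k^2\int_{J^c}e^{2\mu_ky-\mu_k^2}\phi(y)\,dy=c_k^2\int_{J^c}\phi(y-2\mu_k)\,dy\le c_k^2e^{-2w^2},\qquad np_k^2\le c_k^2e^{-w^2}.
\end{gather*}
Consequently
\begin{equation}\label{eq:negl}
\sup_J|u_\bc|,\qquad n\int_{J^c}(\phi+g_\bc),\qquad n\int_{J^c}u_\bc^2\phi\qquad\text{are negligible.}
\end{equation}

(i) On $J$, $(\sqrt{g_\bc}-\sqrt{g_{\bc'}})^2$ equals $(u_\bc-u_{\bc'})^2\phi/4$ up to a negligible relative error. Now use \eqref{eq:gram} and \eqref{eq:negl}.

(ii) We have $f_{\btheta(\bc)}=g_{\tilde\bc}$ with $0\le c_k-\tilde c_k\le e^{\mu_k^2/2}/\sqrt n\le n^{-1/4}$. By (i), the total variation distance between $f_{\btheta(\bc)}^{\otimes n}$ and $g_\bc^{\otimes n}$ is negligible. Next, $f_{\btheta(\bc)}\ge(1-p)\phi$, where $p=\sum_kp_k\le b^4/\sqrt n$. So $na_i\le2p$ for a zero entry, and $na_i\le2e^{\mu_k^2}$ for an entry equal to $\mu_k$. Hence
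$$
\sum_ia_i\le2p+2\sum_kp_ke^{\mu_k^2}\le4b^4n^{-1/4}.
$$
By Lemma \ref{lem:chi} and \eqref{eq:ent} with $\epsilon=n^{-4}$, the total variation distance between $\bar\PP_{\btheta(\bc)}$ and $f_{\btheta(\bc)}^{\otimes n}$ is negligible too.

(iii) The most powerful test against $g_\bc^{\otimes n}$ is PI, so by (ii) it suffices to find its power. Put $x=\|\bc\|_K$ and $X=\sum_i\log\{1+u_\bc(Y_i)\}$, with the $Y_i$ i.i.d.\ from $g_\bc$. By \eqref{eq:negl}, multiplying each summand by $1\{Y_i\in J\}$ changes $X$ only with negligible probability, and the new summands are bounded by a negligible quantity. By Taylor expansion, $\int u_\bc\phi=0$, \eqref{eq:gram} and \eqref{eq:negl}, their sum has mean $x^2/2$ and variance $x^2$ up to negligible errors. The Berry--Esseen theorem shows that the Kolmogorov distance between the law of $X$ and $\calN(x^2/2,x^2)$ is negligible.

By the Neyman--Pearson lemma, the greatest power at level $\alpha'$ is
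$$
\inf_{t>0}\big\{t\alpha'+\EE(1-te^{-X})_+\big\}.
$$
The integrand is a monotone function of $X$ with values in $[0,1]$. Replacing the law of $X$ by $\calN(x^2/2,x^2)$ therefore changes the infimum negligibly, uniformly in $\alpha'$. After this replacement it is the greatest power for testing $\calN(0,1)$ against $\calN(x,1)$, namely $\Phi(x-z_{\alpha'})$.
\end{proof}

\end{document}
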